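\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{\Large\bf The Rank Convergence of HITS Is Polynomial\\ Above a Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{Abstract.} We prove that a little noise removes the
exponential worst case of HITS. Take any $N$ node graph, with largest singular
value $\sigma$, and delete each link independently with probability
$q\le\frac12$. If $q\sigma^2/\log N\to\infty$, then with high probability HITS
on the resulting graph orders all nodes with distinct limit scores correctly in
$N^{O(1)}$ iterations (i.e.\ $O(\log N)$ matrix multiplications by repeated
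squaring). The threshold is tight: for $\sigma\to\infty$ with
$\sigma\le N^{1-\Omega(1)}$, and $q$ below a small multiple of
$\log N/\sigma^2$, some graphs need superpolynomially many iterations. The
polynomial bound also holds if each missing link is added with probability
$p\le\frac12$, provided $pN\max(\sigma,pN)/\log N\to\infty$. Our main tool is an
isolation lemma for the largest eigenvalue of a graph.

\section{\large HITS}

The HITS algorithm of Kleinberg~\cite{K99} is one of the basic methods of link
analysis. It gives each node of a directed graph two scores: a node is a good
\emph{authority} if good hubs point to it, and a good \emph{hub} if it points to
good authorities. With $A$ the adjacency matrix and $\one$ the all-ones vector,
HITS computes
\[
h^{(0)}=\one,\qquad a^{(t)}=A^Th^{(t-1)},\qquad h^{(t)}=Aa^{(t)},\qquad t=1,2,\ldots
\]
and rescales both vectors to Euclidean norm $1$ at every iteration. The limit
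$a^{(\infty)}$ is the normalized projection of $A^T\one$ on the top eigenspace
of $A^TA$, and $h^{(\infty)}$ is proportional to $Aa^{(\infty)}$. Our graphs
have no loops or parallel links. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the
singular values of $A$. If the largest in- or out-degree is $g$, then
$\sqrt g\le\sigma_1\le g$.

It helps to split every node into a hub copy and an authority copy, and to read
a link $i\to j$ as an undirected edge between the hub copy of $i$ and the
authority copy of $j$. We call this bipartite graph the \emph{double}. Its
eigenvalues are the numbers $\pm\sigma_i$. Before rescaling, $a^{(t)}_i$ counts
its walks of length $2t-1$ from the authority copy of $i$.

\section{\large Worst-Case vs.\ Smoothed Convergence in Rank}

A user of HITS sees the order of the nodes rather than their scores. We ask for
the whole order to be right.

\begin{definition}\label{def:rank}
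HITS \emph{converges in rank in $\tau$ steps} if, for all $t\ge\tau$ and all
nodes $i,j$, $a^{(\infty)}_i>a^{(\infty)}_j$ implies $a^{(t)}_i>a^{(t)}_j$, and
likewise for hub scores.
\end{definition}

Peserico and Pretto~\cite{PP08} ask instead that $h$ nodes stay among the top
$k$ from step $\tau$ on. Definition~\ref{def:rank} implies this whenever the
$j$th and $(j+1)$th largest limit scores differ for some $h\le j\le k$. It
requires nothing of nodes whose limit scores are exactly equal; we show at the
end of Section~\ref{sec:lower} that this exception is necessary.

The lower bound of~\cite{PP08} shows that HITS can take exponentially many
iterations to find its top nodes, and so a linear number of matrix
multiplications even with repeated squaring. Worst-case upper bounds followed
in~\cite{PP12}. Yet a few tens of iterations are usually enough in
practice~\cite{K99}. The hard graphs consist of nearly identical parts, while a
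real input comes from a crawl that misses some links and picks up stray ones.
This suggests a \emph{smoothed analysis} in the sense of Spielman and
Teng~\cite{ST04}: an adversary chooses the graph, some links change at random,
and HITS runs on the result. How much noise does it take to make HITS
polynomial?

The issue is the gap $\sigma_1-\sigma_2$, which also governs the stability of
HITS~\cite{NZJ01}. Nguyen, Tao and Vu~\cite{NTV17} prove inverse polynomial
eigenvalue gaps for a symmetric matrix of polynomial norm with independent noise
in every entry, and apply them to the power method (see also~\cite{LVY22}).
Lopatto and Luh~\cite{LL21} treat sparse random matrices and Erd\H{o}s--R\'enyi
graphs. Shah, Srivastava and Zeng~\cite{SSZ24} add complex Gaussians to few
entries of an arbitrary matrix, and obtain inverse polynomial gaps with
$N^{1+\alpha}$ entries and inverse quasi-polynomial gaps with $O(N\log^6N)$.
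Krivelevich, Reichman and Samotij~\cite{KRS15} add $\varepsilon N$ random edges
to a connected graph and bound its expansion and, for bounded degeneracy, the
mixing time of its lazy random walk.

The matrix results control all gaps, while we control only the top one. In
exchange, our noise is discrete, may be confined to the existing links, and may
leave almost every row untouched: if one node has degree $\Omega(N)$ and there
are $O(N)$ links, deleting $\omega(\log N)$ of them in expectation is enough. To
our knowledge this is the first smoothed analysis of the rank convergence of
HITS.

\section{\large With Enough Noise, HITS Converges Quickly in Rank}

Informally, HITS is polynomial as soon as a subgraph with $\sigma^2$ links is
expected to lose many more than $\log N$ of them, or a set of $\sigma$ nodes is
expected to gain many more than $\log N$. In this section we prove:

\begin{theorem}\label{thm:upper}
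There is an absolute constant $C$ with the following property. Let $G$ be a
directed graph on $N\ge2$ nodes, let $\sigma=\sigma_1(G)$ and $0<\eta<1$, and
obtain $H$ from $G$ in one of two ways:
\begin{itemize}
\item[(a)] delete each link independently with probability $q\le\frac12$, where
$q\sigma^2\ge\eta^{-22}\ln N$;
\item[(b)] add each missing link independently with probability $p\le\frac12$,
where $d=p(N-1)$ satisfies $d\max(\sigma,d)\ge\eta^{-22}\ln N$.
\end{itemize}
Then, with probability at least $1-C\eta$,
\begin{equation}\label{eq:gap}
\sigma_1(H)-\sigma_2(H)\ge\frac{\eta}{4N\sigma_1(H)^3},
\end{equation}
and HITS on $H$ converges in rank in
$\lceil12\eta^{-1}N^3\sigma_1(H)^4\ln N\rceil=O(N^8)$ steps. Bound
\eqref{eq:gap} also holds for the two largest adjacency eigenvalues of an
undirected graph whose edges are deleted or added under the same hypotheses.
\end{theorem}

For example, losing $1\%$ of the links suffices on every graph with a node of
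degree $\omega(\log N)$. Adding $\omega(N\log N/\sigma)$ random links suffices,
and this can be $o(N)$ when $\sigma=\omega(\log N)$. Adding
$\omega(N\sqrt{\log N})$ random links suffices on every graph.

The plan follows Ta-Shma's proof~\cite{T15} of the isolation lemma
of~\cite{MVV87}: modify each outcome so as to favour its winner, and show that
the modification can nearly be undone. Here the winner is the top eigenvector,
and we favour it by adding an edge close to a vertex sampled from it. This
always opens a gap (Lemma~\ref{lem:edge}). The difficulty is that one edge can
change the eigenvector completely, so that many outcomes might be sent to the
same one. Lemma~\ref{lem:cross} shows, by a random walk argument, that few of
the edges close to any one vertex can do so. Lemma~\ref{lem:iso} turns this into
a general isolation lemma, which we apply to deletions in Lemma~\ref{lem:del}
and to additions in Lemma~\ref{lem:add}. Lemma~\ref{lem:rank} passes from the
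gap to the ranking.

Until Lemma~\ref{lem:rank} all graphs are undirected and have at most $2N$
vertices; a directed graph is replaced by its double. We write $u\sim v$ for
adjacency, $A_H$ for the adjacency matrix of $H$, and
$\lambda(H)\ge\lambda_2(H)$ for its two largest eigenvalues. A \emph{Perron
vector} is a nonnegative unit eigenvector for $\lambda(H)$ supported on one
component. We fix one for each graph. Constants in $O(\cdot)$ are absolute, and
we may assume that $\eta$ is smaller than any given absolute constant.

Let $H'$ have Perron vector $y$, and let $\lambda'=\lambda(H')\geq1$. The
\emph{Perron walk} on the support of $y$ (also known as the maximal entropy
random walk) steps from $a$ to a neighbour $b$ with probability
$y_b/(\lambda'y_a)$. Its stationary distribution is $(y_a^2)$. For a vertex $v$
of the support and an edge $e$, let $\kappa_a(v,e)$ be the probability that the
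walk, started at $a$ and stopped on reaching $v$, crosses $e$. Let
$\kappa(v,e)=\sum_ay_a^2\kappa_a(v,e)$.

\begin{lemma}\label{lem:edge}
Let $H$ have Perron vector $x$ and $\lambda=\lambda(H)\ge1$. Let $uw$ be a
non-edge with $x_u>0$, and let $H'=H+uw$ have Perron vector $y$ and
$\lambda'=\lambda(H')$. Then:
\begin{itemize}
\item[(i)] $\lambda'-\lambda_2(H')\ge\lambda'-\lambda\ge x_u^2/(4\lambda)$, and
the support of $y$ contains $w$ and the support of $x$.
\end{itemize}
Moreover, with $\psi_a=x_a/y_a$ on the support of $y$:
\begin{itemize}
\item[(ii)] $\psi_u\le2$, and $\psi_v\le2+\sqrt{2y_w/y_v}$ for every $v\sim u$;
\item[(iii)] $\psi_a\ge(1-\kappa_a(v,uw))\,\psi_v$ for all $a,v$ in the support
of $y$.
\end{itemize}
\end{lemma}

\begin{proof}
The quadratic forms of $H$ and $H'$ agree on the hyperplane $z_u=0$, so
$\lambda_2(H')\le\lambda$. For $z=x+te_w$ with $t=x_u/\lambda\le1$ we have
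$\|z\|^2\le4$ and
\[
z^T(A_{H'}-\lambda I)z=-\lambda t^2+2x_u(x_w+t)\ge x_u^2/\lambda .
\]
This gives the bound on $\lambda'-\lambda$. Since $\lambda'>\lambda$, the vector
$y$ is supported on the component containing $uw$, and (i) follows.

Using $y$ as a test vector for $H$ gives
\begin{equation}\label{eq:drop}
\lambda'-\lambda\le2y_uy_w .
\end{equation}
Computing $x^TA_{H'}y$ in two ways gives
$x_uy_w+x_wy_u=(\lambda'-\lambda)x^Ty\le2y_uy_w$, so $\psi_u\le2$. Summing over
the edges of $H'$ in the support of $y$,
\[
\sum_{ab}y_ay_b(\psi_a-\psi_b)^2=x^T(\lambda'I-A_{H'})x
=\lambda'-\lambda-2x_ux_w\le2y_uy_w .
\]
The term of the edge $uv$ yields (ii).

Finally, $\lambda'x_a\ge\lambda x_a=\sum_bx_b$, where $b$ ranges over the
neighbours of $a$ in $H$. Dividing by $\lambda'y_a$ shows that $\psi$ is a
nonnegative supermartingale along the Perron walk of $H'$, if we set it to $0$
once $uw$ is crossed. Stopping at $v$ yields (iii).
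\end{proof}

\begin{lemma}\label{lem:cross}
Let $H'$ have Perron vector $y$ and $\lambda'=\lambda(H')\geq1$, and let
$y_v>0$. Fewer than $1/\eta$ edges $vw$ have $\kappa(v,vw)>\eta$. Further, let
$P$ be a set of ordered pairs $(u,w)$ with $v\sim u\sim w\ne v$ and
$y_w\le My_v$, in which each $u$ is the first vertex of at most $D$ pairs. Then
$O((MD+\ln N)/\eta)$ pairs of $P$ have $\kappa(v,uw)>\eta$.
\end{lemma}

\begin{proof}
The stopped walk crosses at most one edge at $v$, which proves the first claim.

For the second, start the walk from its stationary distribution. Let
$y_a^2\phi(a)$ be the expected number of visits to $a$ before reaching $v$, so
that $\phi(v)=0$, and let $c_{ab}=y_ay_b/\lambda'$. The expected number of steps
from $a$ to a neighbour $b$ is $\phi(a)c_{ab}$. The walk enters $v$ at most
once, and for $t>0$ it exits the set $\{\phi>t\}$ at most once more than it
enters it. Hence
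\begin{equation}\label{eq:current}
\sum_{u\sim v}\phi(u)c_{uv}\le1,\qquad
\sum_{a\sim b,\ \phi(a)>t\ge\phi(b)}(\phi(a)-\phi(b))\,c_{ab}\le1 .
\end{equation}
Take $(u,w)\in P$ with $\kappa(v,uw)>\eta$. Then
$(\phi(u)+\phi(w))c_{uw}>\eta$.

If $\phi(u)c_{uw}>\eta/5$, then $\phi(u)c_{uv}>\eta/(5M)$. By the first
inequality in \eqref{eq:current} there are at most $5M/\eta$ such $u$, and so at
most $5MD/\eta$ such pairs.

Otherwise $\phi(u)\le\eta/(5c_{uw})$ and $\phi(w)>4\eta/(5c_{uw})$. Assign to
the pair a number $t=2^j$, $j\in\mathbb Z$, in the interval
$[\eta/(5c_{uw}),4\eta/(5c_{uw})]$. The pair contributes at least $3\eta/5$ to
the second sum in \eqref{eq:current}, so each $t$ is assigned to at most
$5/(3\eta)$ pairs. The entries of $y$ at adjacent vertices differ by a factor at
most $\lambda'\le2N$. Thus all the $c_{uw}$ lie within a factor $(2N)^6$ of each
other, and only $O(\ln N)$ values of $t$ occur.
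\end{proof}

We now describe a setting that covers both kinds of noise. The random graph $H$
has some fixed edges and some \emph{slots}. Each slot is \emph{filled} with an
edge independently with probability $p\in(0,1)$. Let $s=\E\lambda(H)$, and
assume $s\ge1/\eta$. Let $y$ be the Perron vector of $H$. Removing an edge $uw$
lowers $\lambda(H)$ by at most $2y_uy_w$, as in \eqref{eq:drop}. So the
Efron--Stein inequality~\cite[Theorem 3.1]{BLM13} gives the well-known bound
$\mathrm{Var}\,\lambda(H)\le\E\sum_{uw}4y_u^2y_w^2\le2$, and
\begin{equation}\label{eq:conc}
0.99s\le\lambda(H)\le1.01s\quad\text{with probability }1-O(\eta).
\end{equation}

A \emph{scheme} assigns to each outcome $H$ a set $U$ of vertices, its
\emph{anchors}, and to each anchor $v$ a \emph{block} $B_v$ of ordered pairs
$(u,w)$ such that $uw$ is a slot. A block is either \emph{near}, with $u=v$ in
all its pairs, or \emph{far}, with $u\sim v$ in $H$ and $w\ne v$ in all its
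pairs. We require:
\begin{itemize}
\item[(S1)] Filling a slot removes no anchor. It creates at most two anchors,
and these have degree at most $\eta s^2$ in the new graph. Filling a slot of
$B_v$ does not change $B_v$.
\item[(S2)] The vertices outside $U$ induce a subgraph with largest eigenvalue
at most $0.9s$.
\end{itemize}
An outcome is \emph{typical} if $0.99s\le\lambda(H)\le1.01s$ and every anchor
$v$ satisfies:
\begin{itemize}
\item[(T1)] The number of filled pairs in $B_v$ is within
$\eta\min(p,1-p)|B_v|$ of $p|B_v|$.
\item[(T2)] $p|B_v|\ge\eta^{-10}(D_v+\ln N)$. Here $D_v=0$ for a near block; for
a far block, $D_v$ is the largest number of filled pairs with a common first
vertex.
\end{itemize}

Let $x$ be the Perron vector of $H$, let $\lambda=\lambda(H)$, and let
$Z=\sum_{v\in U}x_v^2$. Write $x_U$ and $x_{\bar U}$ for the restrictions of $x$
to $U$ and to its complement. By (S2),
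$\lambda\|x_{\bar U}\|\le0.9s\|x_{\bar U}\|+\lambda\|x_U\|$. Therefore
\begin{equation}\label{eq:mass}
Z\ge1/122\quad\text{whenever }\lambda(H)\ge0.99s .
\end{equation}

A \emph{move} consists of a typical outcome $H$, an anchor $v$ with $x_v>0$, and
an unfilled pair $(u,w)\in B_v$. It leads from $H$ to $H'=H+uw$. Since
$x_u\ge x_v/\lambda>0$, Lemma~\ref{lem:edge} applies to it. We set
\[
\text{weight}=\frac{x_v^2}{Z\,(1-p)|B_v|},\qquad
\text{load}=\frac{x_v^2}{Z\,p|B_v|}.
\]
By (T1), the moves leaving a typical outcome have total weight between $1-\eta$
and $1+\eta$. Also $\Pr(H)\cdot\text{weight}=\Pr(H')\cdot\text{load}$. So for
any family of moves,
\begin{equation}\label{eq:balance}
\E[\text{total weight leaving }H]=\E[\text{total load arriving at }H].
\end{equation}
Call a move \emph{wild} if its block is far and $x_v<\eta^2y_w$, where $y$ is
the Perron vector of $H'$. Otherwise call it \emph{tame}.

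\begin{lemma}[Isolation]\label{lem:iso}
Suppose that, for some scheme, $H$ is typical with probability $1-O(\eta)$ and
the expected total weight of wild moves is $O(\eta)$. Then
$\lambda(H)-\lambda_2(H)\ge\eta/(4N\lambda(H)^3)$ with probability $1-O(\eta)$.
\end{lemma}

\begin{proof}
We first show that the tame moves arriving at any one outcome $H'$ have total
load at most $1+O(\eta)$. Assume that there is such a move. Let $y$, $\lambda'$,
$U'$ and $Z'$ refer to $H'$. Then $\lambda'\ge0.99s$, so $Z'\ge1/122$.

Fix a vertex $v$ and consider the tame moves into $H'$ with anchor $v$. By (S1),
$v\in U'$ and all these moves have the same block $B_v$. Let $b=p|B_v|$. The
moves correspond to distinct pairs of $B_v$ that are filled in $H'$. Apply (T1)
and (T2) to the origin of any one of them. We find that there are at most
$(1+\eta)b+2=(1+O(\eta))b$ moves, and that for a far block at most $D_v+1$ of
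them share the same $u$.

Consider one such move, with origin $H$ and with $\psi=x/y$. If the block is
near, then $\psi_v\le2$ by Lemma~\ref{lem:edge}(ii). If it is far, then
$y_w\le\eta^{-2}\psi_vy_v$, and the same lemma gives
$\psi_v^2\le8+4\eta^{-2}\psi_v$. Hence $\psi_v\le5\eta^{-2}$ and
$y_w\le5\eta^{-4}y_v$. In both cases the load is $O(\eta^{-4}y_v^2/b)$.

By Lemma~\ref{lem:cross} with $M=5\eta^{-4}$, and by (T2), the number of these
moves with $\kappa(v,uw)>\eta$ is $O(\eta^{-5}(D_v+\ln N))=O(\eta^5b)$. Their
total load is $O(\eta y_v^2)$.

Now suppose $\kappa(v,uw)\le\eta$. Every vertex $a$ has
$y_a^2\le\deg_{H'}(a)/\lambda'^2$ by the Cauchy--Schwarz inequality, so (S1)
gives $\sum_{a\in U'\setminus U}y_a^2\le3\eta$. By Lemma~\ref{lem:edge}(iii),
\[
Z\ \ge\ \psi_v^2\sum_{a\in U,\ y_a>0}y_a^2\,(1-2\kappa_a(v,uw))
\ \ge\ \psi_v^2\,(Z'-5\eta).
\]
So the load of this move is at most $(1+O(\eta))\,y_v^2/(Z'b)$.

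Altogether the moves with anchor $v$ have load at most $(1+O(\eta))y_v^2/Z'$.
Summing over $v\in U'$ proves the claim.

Call a move \emph{good} if it is tame and $x_v^2\ge\eta/N$. By \eqref{eq:mass}
and (T1), the moves with $x_v^2<\eta/N$ leaving any outcome have total weight
$O(\eta)$. So the expected weight of good moves is at least $1-O(\eta)$. By
\eqref{eq:balance} and the claim, with probability $1-O(\eta)$ the random graph
is the end $H'$ of a good move. In that case Lemma~\ref{lem:edge}(i) and
$x_u\ge x_v/\lambda$ give
$\lambda'-\lambda_2(H')\ge\eta/(4N\lambda^3)\ge\eta/(4N\lambda'^3)$.
\end{proof}

It remains to construct the schemes. We use two forms of the Chernoff bound. A
sum of independent variables in $[0,2]$ with mean $\mu$ deviates from $\mu$ by
more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/6}$. A sum $S$ of
independent positive semidefinite $n\times n$ matrices, each of norm at most
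$\rho$, satisfies
\begin{equation}\label{eq:tropp}
\Pr(\|S\|\ge\tau)\le n\,2^{-\tau/\rho}\quad\text{for all }\tau\ge6\|\E S\|
\end{equation}
(Tropp~\cite{T12}; the case $n=1$ is classical).

\begin{lemma}\label{lem:del}
Under hypothesis (a), bound \eqref{eq:gap} holds with probability $1-O(\eta)$.
\end{lemma}

\begin{proof}
The slots are the edges of $G$, and $p=1-q$. By convexity of the largest
eigenvalue, $\sigma/2\le s\le\sigma$. Also $\sigma^2\ge2\eta^{-22}\ln N$, so
$s\ge1/\eta$.

Call a vertex \emph{large} if its degree in $G$ is at least $\eta^{11}\sigma^2$.
Each large $v$ is an anchor, with the near block of all $(v,w)$ such that $vw$
is an edge of $G$. For any other $v$ let
\[
B_v=\{(u,w):\ u\sim v\text{ in }H,\ u\text{ not large},\ uw\text{ an edge of }G,\ w\ne v\},
\]
and make $v$ an anchor, with this far block, if $|B_v|\ge\sigma^2/10$.

Filling $uw$ can only enlarge $B_u$ and $B_w$, and changes no other block. A new
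anchor is not large. This gives (S1). In the subgraph induced outside $U$, each
vertex starts at most $\sigma^2/10+\eta^{11}\sigma^2\le0.8s^2$ walks of length
two. This bounds the square of the largest eigenvalue, and gives (S2).

For a near block, $p|B_v|\ge\eta^{11}\sigma^2/2\ge\eta^{-11}\ln N$. For a far
block, $p|B_v|\ge\sigma^2/20$ and $D_v+\ln N\le2\eta^{11}\sigma^2$. So (T2)
always holds. A near block is deterministic, and a far block is determined by
the edges at $v$, none of which it contains. Condition on those edges in the far
case. The number of unfilled pairs of an anchor is then a sum of independent
variables in $[0,2]$ with mean $q|B_v|\ge\eta^{-11}\ln N$. By the Chernoff
bound, a union bound over $v$, and \eqref{eq:conc}, $H$ is typical with
probability $1-O(\eta)$.

Finally, consider the wild moves arriving at some $H'$. Each has load
$O(x_v^2/\sigma^2)$. Fixing $(u,w)$ fixes the origin $H$ and its Perron vector
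$x$. Summing over the anchors of the wild moves with this pair, and using
Lemma~\ref{lem:edge}(ii),
\[
\sum_vx_v^2\le\eta^2y_w\sum_{v\sim u}x_v=\eta^2y_w\lambda x_u\le2\eta^2\sigma y_uy_w .
\]
The sum of $y_uy_w$ over all ordered edges of $H'$ is $\lambda'\le\sigma$. So
the wild load at $H'$ is $O(\eta^2)$. By \eqref{eq:balance} the expected wild
weight is $O(\eta^2)$ as well, and Lemma~\ref{lem:iso} applies.
\end{proof}

\begin{lemma}\label{lem:add}
Under hypothesis (b), bound \eqref{eq:gap} holds with probability $1-O(\eta)$.
\end{lemma}

\begin{proof}
Both in the double of a directed graph and in an undirected graph, each vertex
has $N-1$ potential neighbours. The edges of $G$ are fixed, and the other
potential edges are the slots. Let $R$ be the graph of filled slots. The largest
eigenvalue is monotone and is at least the average degree, so
$s\ge\max(\sigma,d)$. Hence
\begin{equation}\label{eq:ds}
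s^2\ge ds\ge\eta^{-22}\ln N,\qquad N\ge s\ge1/\eta .
\end{equation}
If $s\ge0.75N$, the lemma follows from \eqref{eq:conc} and
$\lambda(H)^2+\lambda_2(H)^2\le N^2$, which give a gap of at least $0.06N$. So
assume $s<0.75N$.

The anchors are the vertices of degree at least $0.9s$ in $H$. The block of $v$
is far, and consists of all $(u,w)$ with $u\sim v$ in $H$, $w\ne v$ and $uw$ a
slot. Conditions (S1) and (S2) are immediate.

Suppose $\lambda(H)\le1.01s$, and let $v$ be an anchor, of degree $\deg v$ in
$H$. The vertices two steps from $v$ lie in a set of size $N$. So the number of
pairs $(u,w)$ with $v\sim u\sim w$ in $H$ is at most
$\lambda(H)\sqrt{N\deg v}\le0.93N\deg v$. Therefore
\begin{equation}\label{eq:block}
|B_v|\ge(N-2-0.93N)\deg v\ge\tfrac1{20}N\deg v,\qquad p|B_v|\ge ds/25 .
\end{equation}
Condition on the edges at $v$ and apply the Chernoff bound. By \eqref{eq:ds} and
a union bound, with probability $1-O(\eta)$ condition (T1) holds for all anchors
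with $p|B_v|\ge ds/25$.

Call $w$ \emph{light} if $\deg_Gw\le s/\eta$, and let
\[
S(R)=\sum_{w\text{ light}}\deg_R(w)\,(A_Ge_w)(A_Ge_w)^T .
\]
This is a sum over the slots of independent positive semidefinite matrices of
norm at most $2s/\eta$, and $\|\E S(R)\|\le d\|A_G^2\|\le ds^2$. Let
$D=6(d+\ln N)$. By \eqref{eq:tropp} and \eqref{eq:ds}, with probability
$1-O(\eta)$,
\begin{equation}\label{eq:ord}
\|S(R)\|\le6ds^2,\qquad |R|\le6Nd,\qquad \deg_Rw\le D\ \text{ for all }w,
\end{equation}
where $|R|$ is the number of filled slots. Since $D+\ln N=O(\eta^{11}ds)$, bounds
\eqref{eq:block} and \eqref{eq:ord} imply (T2). So $H$ is typical with
probability $1-O(\eta)$.

To bound the wild weight we first set some moves aside. Those leaving an outcome
that violates \eqref{eq:ord} have expected weight $O(\eta)$. From any other
outcome, set aside the moves in which
\[
x_u>x_v/\eta,\quad\text{or}\quad w\text{ is not light},\quad\text{or}\quad\deg_Rw>d/\eta .
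\]
At most $\eta\lambda$ neighbours $u$ of $v$ meet the first condition. Only
$O(\eta N)$ vertices $w$ meet the other two, since $G$ has average degree at
most $s$ and $|R|\le6Nd$. By \eqref{eq:block} each move has weight
$O(x_v^2/(N\deg v))$. So these moves have total weight $O(\eta)$.

Consider the remaining wild moves arriving at some $H'$, and let $R'$ be its
graph of filled slots. In such a move $x_v<\eta^2y_w$, and so $x_u<\eta y_w$.
For fixed $(u,w)$, their total load is at most
\[
O\Big(\frac1{ds}\Big)\,\eta^2y_w\sum_{v\sim u}x_v
=O\Big(\frac{\eta^2y_w\lambda x_u}{ds}\Big)=O\Big(\frac{\eta^3y_w^2}{d}\Big).
\]
Let $W$ be the set of vertices $w$ that occur in these moves. They are light,
and $\deg_{R'}w\le1+d/\eta$. We claim that
\begin{equation}\label{eq:W}
\sum_{w\in W}\deg_{R'}(w)\,y_w^2=O(d/\eta).
\end{equation}
This is clear if $d\ge\eta$. If $d<\eta$, each $w\in W$ has exactly one
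neighbour $w^*$ in $R'$, and $\lambda'y_w=(A_Gy)_w+y_{w^*}$. The graph $R'$ is
one edge away from a graph satisfying \eqref{eq:ord}, so
\[
\lambda'^2\sum_{w\in W}y_w^2\le2\,y^TS(R')y+2(D+1)
\le12ds^2+\frac{4s}{\eta}+2(D+1)=O(ds^2).
\]
As $\lambda'\ge0.99s$, this proves \eqref{eq:W}. The remaining wild load at $H'$
is thus $O(\eta^2)$. By \eqref{eq:balance} the expected weight of all wild moves
is $O(\eta)$, and Lemma~\ref{lem:iso} applies.
\end{proof}

The last lemma is a standard Liouville-type estimate, included for completeness.
It shows that a polynomial gap is enough even though limit scores can be
exponentially close.

\begin{lemma}\label{lem:rank}
If a directed graph on $N\ge2$ nodes has $\sigma_1>0$ and
$\gamma=1-\sigma_2/\sigma_1>0$, then HITS converges in rank on it in
$\lceil3\gamma^{-1}N^2\ln N\rceil$ steps.
\end{lemma}

\begin{proof}
Write $a=a^{(\infty)}$ and $h=h^{(\infty)}$. These are the nonnegative unit top
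singular vectors, so $h^T\one\ge1$. By the singular value decomposition,
$a^{(t)}$ is proportional to $a+r$ with
$\|r\|\le\sqrt N(1-\gamma)^{2t-1}\le\sqrt Ne^{-\gamma t}$. For
$t\ge3\gamma^{-1}N^2\ln N$ this is less than $\frac12N^{-2N^2}$. So it suffices
to show that $a_i\ne a_j$ implies $|a_i-a_j|\ge N^{-2N^2}$.

Let $M=A^TA$ have characteristic polynomial $\chi$, and let $\mu=\sigma_1^2$.
The integer polynomial $Q(z)=(e_i-e_j)^T\,\mathrm{adj}(zI-M)\,\one$ satisfies
\[
Q(\mu)=\chi'(\mu)\,(a^T\one)\,(a_i-a_j)\ne0 .
\]
All eigenvalues $\nu$ of $M$ lie in $[0,N^2]$. Hence
$\|\mathrm{adj}(\nu I-M)\|\le N^{2N-2}$ and $|Q(\nu)|\le N^{2N}$. The algebraic
integer $\mu$ has at most $N$ conjugates, all of them eigenvalues of $M$, and
the product of $Q$ over them is a nonzero integer. So
$|Q(\mu)|\ge N^{-2N(N-1)}$. Since $\chi'(\mu)\,a^T\one\le N^{2N}$, the bound
follows. The argument for hub scores is the same, with $AA^T$ in place of $M$.
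\end{proof}

Theorem~\ref{thm:upper} now follows. Lemmas~\ref{lem:del} and~\ref{lem:add} give
\eqref{eq:gap}, for directed and undirected graphs. Thus
$\gamma\ge\eta/(4N\sigma_1(H)^4)$, and Lemma~\ref{lem:rank} gives the number of
steps. This number is $O(N^8)$ because $\sigma_1(H)\le N$ and either hypothesis
forces $\eta^{-22}\ln N\le N^2$.

\section{\large With Less Noise, HITS Can Still Be Slow}\label{sec:lower}

We now show that the noise in Theorem~\ref{thm:upper} cannot be reduced by much.
Say that HITS \emph{misses the top $m$ for $T$ steps} if at least $m$ nodes have
positive limit authority score, but at each iteration $1\le t\le T$ all of them
are strictly outranked by $m$ nodes of limit score $0$. In that case, for every
$k\le m$, HITS does not converge in $T$ steps on even one of the top $k$ ranks
in the sense of~\cite{PP08}.

\begin{theorem}\label{thm:lower}
Let $m\ge10$ be an integer. In each case below there is an $N$ node directed
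graph $G$ with $2m\le\sigma_1(G)\le2m+2$ and the stated property.
\begin{itemize}
\item[(a)] Fix $0<\alpha<1$. Let $N$ be large, $m\le N^{1-\alpha}$,
$0<q\le\frac12$ and $qm^2\le\frac{\alpha}{40}\ln N$, and put
$\ell=\lfloor\min(\frac{\alpha\ln N}{40q},N^{1-\alpha})\rfloor$. After each link
is deleted independently with probability $q$, HITS misses the top $m$ for
$m^{2\ell}$ steps, with probability $1-o(1)$.
\item[(b)] Let $\ln N\le m\le(N-1)/12$. After each missing link is added
independently with probability $p$, HITS misses the top $m$ for $m^{2m}$ steps,
with probability $1-O(pNm)$.
\end{itemize}
\end{theorem}

In (a) we have $\ell=\Omega_\alpha(\log N)$, so the bound is superpolynomial as
soon as $m\to\infty$. For $\sigma\to\infty$ with $\sigma\le N^{1-\alpha}$, the
threshold for deletions is therefore $q=\Theta(\log N/\sigma^2)$. In the range
of (b), the threshold for additions is $p=1/(N\sigma)$ up to a logarithmic
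factor.

As in~\cite{PP08}, we use two dense parts whose growth rates differ only through
the far end of a long chain. We also give the slower part a head start. Let
$\Gamma_\ell$ be the complete bipartite graph with sides $X$ and $Y$, of sizes
$m$ and $4m$, together with a pendant path $z_0z_1\ldots z_\ell$, where
$z_0\in X$. Obtain $\Gamma^-$ from $\Gamma_\ell$ by directing all edges towards
the colour class containing $X$. Obtain $\Gamma^+$ from $\Gamma_{\ell+1}$ by
directing all edges away from that class. Their largest singular values
$\lambda_-=\lambda(\Gamma_\ell)$ and $\lambda_+=\lambda(\Gamma_{\ell+1})$
satisfy $2m\le\lambda_-<\lambda_+\le2m+2$.

\begin{lemma}\label{lem:gadget}
For $m\ge10$, $\ell\ge1$ and $1\le t\le m^{2\ell}$, the unnormalized authority
score at iteration $t$ of each node of $X$ in $\Gamma^-$ exceeds that of every
node in $\Gamma^+$.
\end{lemma}

\begin{proof}
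In either undirected graph, let $M$ be the adjacency matrix and $\lambda$ its
largest eigenvalue. Let $y$ be the positive eigenvector, scaled to equal $1$ on
$Y$. Induction from the end of the path gives
$y_{z_{i+1}}\le y_{z_i}/(\lambda-1)$. For $a\in X$ we get
$4m\le\lambda y_a\le4m+y_a$, so $1.8\le y_a\le2.2$. Also $y\le1$ outside $X$.
Put $j=2t-1$. The authority scores are the entries of $M^jf$, where $f$ is the
indicator vector of the colour class that the links leave.

In $\Gamma^-$ we have $f\ge y$ on that class. So every node of $X$ has score at
least $1.8\lambda_-^j$.

In $\Gamma^+$ we have $f\le y/1.8+\one_P$, where
$P=\{z_1,\ldots,z_{\ell+1}\}$. From $M\one_P\le2\cdot\one_P+y/1.8$, induction
gives
\[
M^j\one_P\le2^j\one_P+\frac{\lambda_+^j}{\lambda_+-2}\cdot\frac{y}{1.8}.
\]
Authorities lie outside $X$ and $\lambda_+\ge20$, so every score is at most
$\frac{19}{18}\lambda_+^j/1.8+2^j\le0.7\lambda_+^j$.

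Finally, apply \eqref{eq:drop} to the last edge of the path. By the decay along
the path, $\lambda_+-\lambda_-\le2m^{-2\ell-1}$. Hence
$(\lambda_+/\lambda_-)^j\le\exp(2m^{-2})<1.1$.
\end{proof}

We can now prove Theorem~\ref{thm:lower}. For (a), take
$\lfloor N^\alpha/14\rfloor$ disjoint copies of each of $\Gamma^-$ and
$\Gamma^+$, and pad with isolated nodes. A copy has at most $7N^{1-\alpha}$
nodes and $4m^2+\ell+1$ links. It stays intact with probability at least
$e^{-2q(4m^2+\ell+1)}\ge N^{-0.3\alpha}$. So with probability $1-o(1)$ some copy
of each kind is intact. Deleting links from a copy of $\Gamma^+$ strictly lowers
its largest singular value, so the positive limit scores are exactly those of
the authorities in the intact copies of $\Gamma^+$. By Lemma~\ref{lem:gadget},
for $m^{2\ell}$ steps they are all outranked by the set $X$ of an intact copy of
$\Gamma^-$.

For (b), take one copy of each kind with $\ell=m$, and pad with isolated nodes.
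We may assume $pN\le1$. An added link touches one of the $12m+1$ nodes of the
two copies with probability $O(pNm)$. Some node gains at least $m$ incoming or
at least $m$ outgoing links with probability at most $2N(pN)^m/m!\le2pN$,
because $m!\ge e^m\ge N$. If neither happens, the rest of the graph has largest
singular value at most $m$, and we conclude as before.

The same construction explains the exception for ties in
Definition~\ref{def:rank}. Take the graph of part (a) with
$m=\lceil\ln N\rceil$ and the largest allowed $q$, and add a disjoint star of
$N$ links pointing to one new node. Theorem~\ref{thm:upper}(a) now applies. With
high probability every node but the centre of the star has limit authority score
$0$, and yet second place changes hands after superpolynomially many steps. So
part (a) of that theorem would be false if it also required the order among
nodes with equal limit scores to settle.

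\section{\large Conclusions and Open Problems}

The slow rank convergence of HITS does not survive a small amount of noise. On
any graph, deleting links at a rate $q\le\frac12$ with
$q=\omega(\log N/\sigma^2)$ leaves, with high probability, a graph on which HITS
orders all nodes with distinct limit scores in polynomially many iterations. For
$\omega(1)\le\sigma\le N^{1-\Omega(1)}$, a small multiple of $\log N/\sigma^2$
is not enough. Adding links has the same effect at rate
$\omega(\log N/(N\sigma))$.

We have not tried to optimize the polynomial, and its true degree is open. So is
the logarithmic factor between our two bounds for additions. In particular, we
do not know whether $\varepsilon N$ random links suffice on every graph, for
fixed $\varepsilon>0$; Theorem~\ref{thm:upper} shows that they do when
$\sigma=\omega(\log N)$.

\end{document}
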